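# A Randomized Consistency Oracle for the Minimum Weight All Different Constraint: Changing Any $f$ Variables in Expected Time $\tilde O(f^{5/2}m^{3/2})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arc-consistency for the minimum weight all different constraint determines the cost of fixing one variable. During search, however, several variables change together, and the standard way to evaluate such a change inspects the whole cost matrix. We show that, after preprocessing, most of a dense matrix can be ignored. For $m$ values, arbitrary real costs and a given $f$, we build a randomized oracle of size $O(fm^2\log m)$ in time $O(fm^4\log m)$. A query replaces the domains and costs of up to $f$ variables, chosen independently of the oracle's random bits. In expected time $O(f^{5/2}(m\log m)^{3/2})$, the oracle returns an assignment that is optimal with high probability. The same bounds and guarantees hold for exact single source distances after $f$ failures in a real-weighted digraph with $m$ nodes and no negative cycle.

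**Keywords:** optimization constraint, cost based filtering, higher-order consistency, MinWeightAllDiff, assignment problem, distance sensitivity oracle

## 1 Introduction

An optimization constraint is rarely evaluated only once. Branching, probing and higher-order consistency tests all present it with many instances that differ from a common one in a few variables. This raises the question of how much of the work can be done in advance.

In [4], Y. Caseau and F. Laburthe introduced the *MinWeightAllDiff* constraint, and F. Focacci et al. [8] filtered it with reduced costs. In [15], M. Sellmann achieved arc-consistency in time $O(n(d+m\log m))$ for $n$ variables, $m$ values and total domain size $d$, and asked whether filtering can be made incrementally faster. J.-C. Régin [14] treated the more general cardinality constraint with costs. These algorithms price every single decision by a shortest path. The effects of $f$ decisions do not add up, because their paths compete for values. The usual remedy is to run $f$ augmentations, in time $O(fm^2)$ for dense domains.

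A special case has been studied extensively: finding distances in a graph with $m$ nodes after $f$ failures. R. Duan and S. Pettie [6] gave a fast oracle for two failures, and R. Duan and H. Ren [7] gave one for any constant number in undirected graphs. For many failures in digraphs, the approach of O. Weimann and R. Yuster [16] has query time $m^{2-\Theta(1/f)}$. The algebraic oracle of J. van den Brand and T. Saranurak [3] is fast for small integer weights, but its time grows linearly with the largest weight. For real weights in digraphs, we know of no earlier oracle with size $m^{O(1)}$ and query time $O(m^{2-\varepsilon})$ in which both exponents are independent of $f$.

In this paper, we give such an oracle for the full assignment problem. It has size $O(fm^2\log m)$, is built in time $O(fm^4\log m)$, and handles arbitrary changes to $f$ variables in expected time $O(f^{5/2}(m\log m)^{3/2})$. This is subquadratic even for $f=m^{1/5-\varepsilon}$. The answer is exact with high probability, provided that the set of changed variables does not depend on the oracle's random bits.

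Several ingredients are borrowed. We use the market interpretation of dual values [5, 12] and a backward sampling argument in the style of [10]. Lemmas 2 and 4 are related to the sparse subgraphs for disjoint paths in [2]. The idea of ending a search at a random node comes from the local cut algorithm of S. Forster et al. [9]. The new step combines these to predict, for each variable separately, a short list that contains its new value.

Section 2 defines the queries and collects facts about dual values. Section 3 develops the oracle, and Section 4 concludes.

## 2 The Constraint and Its Modifications

We are given variables $X_1,\dots,X_n$ with domains in a set $D$ of $m\ge n$ values, and real costs $c(X,\alpha)$. The constraint requires pairwise different values of total cost less than a bound $\beta$. Additions, subtractions and comparisons of costs take unit time. We assume $m\ge2$ and $1\le f\le n$.

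**Definition 1.** *Let $I$ be a set of at most $f$ variables. An* $I$-modification *replaces the domain of each variable in $I$ by an arbitrary subset of $D$, with arbitrary real costs.*

This covers forcing values, forbidding values, and restoring values that were removed earlier.

We first normalize the instance. Add $m-n$ variables that accept every value at cost zero, and let $V$ be the resulting set of $m$ variables. Then replace costs by lexicographically ordered vectors. An allowed pair costs $(0,c(X,\alpha),\rho_{X\alpha},0)$, and any other pair costs $(1,0,\rho_{X\alpha},0)$. The $\rho_{X\alpha}$ are independent and uniform in $\{1,\dots,2m^{\gamma+3}\}$, where $\gamma$ is any fixed positive integer. Modified variables are encoded in the same way, with $\rho=0$.

Now every pair is available. An optimal assignment either solves the original minimization problem or shows, by its first component, that it is infeasible. We keep the name $c$ for the new costs and reserve $\eta:=(0,0,0,1)$ for later use.

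The following notions apply to any cost function $c$. An *assignment* of $W\subseteq V$ is an injective map $M:W\to D$. Values outside its image are *free*, and $\mathrm{opt}(W)$ denotes the minimum cost of an assignment of $W$.

The network $N^M$ has node set $D$. For $X\in W$ and $\alpha\ne M(X)$, it has an arc $(\alpha,M(X))$ of length $c(X,\alpha)-c(X,M(X))$, which stands for moving $X$ to $\alpha$. *Shifting* along a simple path that starts at a free value performs all its moves. This frees the last value and changes the cost by the length of the path.

A price function $p$ on $D$ *supports* $M$ if $M(X)$ minimizes $c(X,\alpha)+p(\alpha)$ for every $X\in W$. The arc $(\alpha,M(X))$ is *tight* if $\alpha$ attains this minimum too. We call $(M,p)$ an *equilibrium* if $p$ supports $M$, $p\ge0$, and $p$ vanishes on the free values. The next lemma is standard [1, 12].

**Lemma 1.**

*a) If $(M,p)$ is an equilibrium, then $M$ is optimal, and $(M',p)$ is an equilibrium for every optimal $M'$.*

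*b) Let $M$ be optimal for $W\ne V$. There are equilibria $(M,p^-)$ and $(M,p^+)$ such that*
$$\mathrm{opt}(W)-\mathrm{opt}(W-X)\ \ge\ c(X,M(X))+p^-(M(X))\qquad(X\in W),\tag{1}$$
$$\mathrm{opt}(W+X)-\mathrm{opt}(W)\ \le\ c(X,\alpha)+p^+(\alpha)\qquad(X\notin W,\ \alpha\in D).\tag{2}$$

*Proof.* a) Every assignment $M'$ costs at least $\sum_{X\in W}\min_\alpha(c(X,\alpha)+p(\alpha))-\sum_\alpha p(\alpha)$. Equality holds iff $(M',p)$ is an equilibrium.

b) By optimality, $N^M$ has no negative cycle and no negative path from a free value. Let $-p^-(\alpha)$ be the minimum length of a path starting at $\alpha$. Let $p^+(\alpha)$ be the minimum length of a path from a free value to $\alpha$. Empty paths are allowed. Both functions are non-negative, vanish on free values, and support $M$ by the triangle inequality. For (1), remove $X$ and shift along a shortest simple path starting at $M(X)$. For (2), free $\alpha$ by a shift of cost $p^+(\alpha)$ and give it to $X$. □

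Removing a variable from an equilibrium leaves a free value $\alpha_0$ whose price may be positive. The following form of the Hungarian step corrects this.

**Repair$(\alpha_0)$.** Start with $Z:=\{\alpha_0\}$ and repeatedly apply the first applicable rule.

1. If some $\alpha\in Z$ has price zero, shift along a tight path from $\alpha_0$ to $\alpha$ and stop.
2. If a tight arc leaves $Z$, add its head to $Z$.
3. Lower all prices in $Z$ by the same amount, until one of them is zero or an arc leaving $Z$ is tight.

Tight arcs inside $Z$ stay tight, and the prices always support the assignment. Hence the result is an equilibrium. Previously free values have no incoming arcs, so they stay free. The procedure is Dijkstra's algorithm on reduced costs and takes time $O(m^2)$. Both Repair and Lemma 1(a) remain valid when only a subset of the pairs is available.

## 3 A Consistency Oracle

Our aim is to compute, from $I$ alone, a short list of candidate values for every variable outside $I$. The modified instance can then be solved on these lists.

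### 3.1 The Values a Variable Can Take

Fix $I$ and a variable $Y\in V\setminus I$, and measure costs relative to $Y$:
$$c_Y(X,\alpha):=c(X,\alpha)-c(Y,\alpha).$$
Let $M_I$ be a $c_Y$-optimal assignment of $W_I:=V\setminus(I\cup\{Y\})$. It leaves $|I|+1$ values free. We assume for now that $M_I$ is unique, and account for this in the proof of Theorem 1.

**Lemma 2.** *For every $I$-modification and every optimal assignment $S$ of the modified instance, $S(Y)$ is free in $M_I$.*

*Proof.* Suppose that $M_I$ uses $\alpha:=S(Y)$. The symmetric difference of $M_I$ and $S|_{W_I}$ then contains an alternating path $P$ from $\alpha$ to a value $\alpha'$ that is free in $M_I$. In $S$, replace the edges of $P\cap S$ by those of $P\cap M_I$, and move $Y$ to $\alpha'$. The cost changes by
$$c(P\cap M_I)-c(P\cap S)+c(Y,\alpha')-c(Y,\alpha)=c_Y(P\cap M_I)-c_Y(P\cap S).$$
This is negative, because the opposite exchange can be applied to the unique optimum $M_I$. This contradicts the optimality of $S$. □

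So it suffices to find the free values of $M_I$, and we must do so without computing $M_I$. Fix one of them, $\omega$. For the analysis, let $h(\alpha)$ be the distance from $\omega$ to $\alpha$ in $N^{M_I}$ under $c_Y$, with $h=\infty$ on the other free values. Then $h$ supports $M_I$ and $h(\omega)=0$. By uniqueness, $h(\alpha)>0$ for all $\alpha\ne\omega$.

The key observation compares $h$ with the prices of another assignment.

**Lemma 3.** *Let $p\ge0$ support an assignment $M$ of $W\subseteq V-Y$ under $c_Y$, and put $A:=\{\alpha\mid p(\alpha)\ge h(\alpha)\}$. If $M$ uses all values in $A$, then*
$$|\{X\in W_I\setminus W\mid M_I(X)\in A\}|\ \le\ |W\cap I|-1 .$$
*In particular, $M$ cannot use all of $A$ if $W\cap I=\emptyset$.*

*Proof.* Let $X\in W\setminus I$ with $\alpha:=M(X)\in A$, and put $\alpha':=M_I(X)$. We have
$$c_Y(X,\alpha)+p(\alpha)\le c_Y(X,\alpha')+p(\alpha'),\qquad c_Y(X,\alpha')+h(\alpha')\le c_Y(X,\alpha)+h(\alpha).$$
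Adding these gives $p(\alpha')-h(\alpha')\ge p(\alpha)-h(\alpha)\ge0$, so $\alpha'\in A$. Thus $M_I$ maps at least $|A|-|W\cap I|$ variables of $W$ into $A$. In total it maps at most $|A|-1$ variables into $A$, since $\omega\in A$ is free in $M_I$. □

### 3.2 Preprocessing

We need a way to discard most pairs without affecting the removal of up to $f$ variables.

**Lemma 4.** *Consider any costs and any set of available pairs that admits an assignment of $W$. Let $K$ be optimal for $W$ when one value $\alpha$ may be used $f+1$ times, and let $L:=K^{-1}(\alpha)$. For every $J\subseteq W$ with $|J|\le f$, some optimal ordinary assignment of $W\setminus J$ leaves $\alpha$ free or gives it to a variable in $L$.*

*Proof.* Let $Q$ be optimal for $W\setminus J$, and suppose that it gives $\alpha$ to a variable outside $L$. In the symmetric difference of $Q$ and $K$, split $\alpha$ into one node for each incident edge. The result consists of alternating paths and cycles.

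Let $P$ be the path that starts with the $Q$-edge at $\alpha$. As $K$ covers all variables, $P$ ends with a $K$-edge, either at $\alpha$ or at a value free in $Q$. If it ends at $\alpha$, or if $|L|\le f$, exchange the edges of $Q$ and $K$ along $P$.

Otherwise, $f+1$ further paths start with $K$-edges at $\alpha$. They enter values only by $Q$-edges, so they are distinct, and each ends at a variable of $J$ or at a value free in $K$. At least one of them, $P'$, ends at such a value. Exchange along $P\cup P'$.

In each case both solutions stay feasible, and the sum of their costs is unchanged. Hence both stay optimal, and the new $Q$ is as required. □

Put
$$u:=\lceil f^{3/2}\sqrt{m\log_2 m}\,\rceil,\qquad \theta:=\frac{u}{4fm}.$$
We assume $2u<m$, since otherwise the full domains are already short enough for Theorem 1. A *sample for $Y$* is built as follows, without knowledge of $I$.

1. **Remove random variables.** Order $V-Y$ uniformly at random as $X^1,X^2,\dots$, and let $W_i:=V\setminus\{Y,X^1,\dots,X^i\}$. Start from an equilibrium for $W_0$ under $c_Y$, and obtain optimal assignments $M_i$ of $W_i$ by successive calls of Repair. Choose $j$ uniformly in $\{u,\dots,2u-1\}$. Set $W:=W_j$ and $M:=M_j$, and let $p$ be the prices $p^-$ of $M$.

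2. **Mark random values.** Mark each value independently with probability $\theta$. Let $r(\alpha):=p(\alpha)$ if $\alpha$ is marked, and $r(\alpha):=0$ otherwise. Define
$$\hat c(X,\alpha):=c_Y(X,\alpha)+r(\alpha)+\begin{cases}0&\alpha=M(X),\\ \eta&\text{otherwise,}\end{cases}\qquad \hat p:=p-r .$$
Then $(M,\hat p)$ is an equilibrium under $\hat c$ in which all marked values have price zero.

3. **Discard pairs.** Process the values one after another. For each $\alpha$, compute the set $L$ of Lemma 4 for $\hat c$ and the pairs still available. Keep $(X,\alpha)$ only if $X\in L$ or $M(X)=\alpha$. Call the final set of pairs $\hat E$.

Each value lies in at most $f+2$ pairs of $\hat E$, so a sample has size $O(fm)$. Applying Lemma 4 to each value in turn gives:

(∗) *For $|J|\le f$, the $\hat c$-optimum of $W\setminus J$ is the same on $\hat E$ as on all pairs.*

Each set $L$ is found by starting from $(M,\hat p)$ and, $f$ times, adding a free copy of $\alpha$ at the current price of $\alpha$ and calling Repair. A sample is therefore built in time $O(fm^3)$.

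### 3.3 Probing a Sample

To *probe* a sample with $I$, we start from $(M,\hat p)$ and remove the variables of $I\cap W$ one by one, calling Repair on $\hat E$ each time. We report all free values and then undo the changes. The report consists of the $j+1$ free values of $M$, which are stored, and at most $f$ new ones.

We show that a probe is likely to report $\omega$ and that it is fast. The first step explains the removal of random variables: either $\omega$ is free already, or few values are likely to have a price as high as $h$.

**Lemma 5.** *Let $A:=\{\alpha\mid p(\alpha)\ge h(\alpha)\}$ if $M$ uses $\omega$, and $A:=\emptyset$ otherwise. Then $\mathbb E|A|\le 2fm/u$.*

*Proof.* All costs in this proof are $c_Y$. Define $A_i$ in the same way from $M_i$ and its prices $p^-$. For $X\in W_I$, put
$$g(X):=\min_\alpha\,(c_Y(X,\alpha)+h(\alpha)).$$
The minimum is attained at $M_I(X)$. Call $X\in W_I\setminus U$ *critical for* a set $U\subseteq V-Y$ if $\mathrm{opt}(U+X)-\mathrm{opt}(U)\ge g(X)$.

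By (1), every $X\in W_i\setminus I$ with $M_i(X)\in A_i$ is critical for $W_i-X$. Given $X^1,\dots,X^i$, the variable $X^{i+1}$ is uniform in $W_i$. Hence
$$\mathbb E|A_i|\le f+m\cdot\Pr[\,M_i\text{ uses }\omega\text{ and }X^{i+1}\text{ is critical for }W_{i+1}].\tag{3}$$

Suppose that $M_{i+1}$ still uses $\omega$, and consider its prices $p^+$. Every other value with $p^+\ge h$ has a positive price and is used as well. By (2), each $X$ that is critical for $W_{i+1}$ satisfies $p^+(M_I(X))\ge h(M_I(X))$. So by Lemma 3, at most $f-1$ variables are critical for $W_{i+1}$.

Which variables are critical depends only on the set $W_{i+1}$. Given this set, $X^{i+1}$ is uniform among the $i+1$ removed variables. The probability in (3) is therefore at most
$$\frac{f-1}{i+1}+\Pr[\,M_i\text{ uses }\omega\text{ and }M_{i+1}\text{ does not}\,].$$
Free values stay free, so the last event occurs for at most one $i$. Averaging over $i=u,\dots,2u-1$ yields $\mathbb E|A|\le f+fm/u\le 2fm/u$. □

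**Lemma 6.** *A probe reports $\omega$ with probability at least $1/2$.*

*Proof.* The marks are independent of $A$. So the probability that $A$ contains a marked value is at most $\theta\cdot2fm/u=1/2$. Assume that it contains none.

If $\omega$ is free in $M$, it is reported. Otherwise we have $r(\alpha)<h(\alpha)$ for every $\alpha\ne\omega$. For marked values this holds because $\alpha\notin A$, and for unmarked ones because $r(\alpha)=0$.

Let $M'$ be the assignment of $W\setminus I$ at the end of the probe. By (∗), it is $\hat c$-optimal on all pairs. As $\eta$ only breaks ties, it is also optimal for $c_Y+r$. Let $(M',q)$ be an equilibrium for these costs on all pairs. Then $q+r$ supports $M'$ under $c_Y$.

Every $\alpha\ne\omega$ with $q(\alpha)+r(\alpha)\ge h(\alpha)$ has $q(\alpha)>0$ and is used by $M'$. Since $M'$ assigns no variable of $I$, Lemma 3 shows that $M'$ cannot use $\omega$ too. □

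The marks serve to end Repair early. Proving this takes some care, because $\hat E$ depends on them.

**Lemma 7.** *A probe takes expected time $O(u+f^3\theta^{-1}\log m)$.*

*Proof.* First imagine running the probe on all pairs instead of $\hat E$, choosing arcs in rule 2 by a fixed order. Let $p^*\le\hat p$ be its final prices, and let $T:=\{\alpha\mid p^*(\alpha)<\hat p(\alpha)\}$.

The sums $\hat c(X,\alpha)+\hat p(\alpha)$ do not depend on the marks. So we may reveal the mark of a value when it first enters $Z$. A marked value ends the current call at once, and there are at most $f$ calls. Hence at most $f/\theta$ marks are revealed in expectation, and $\mathbb E|T|\le f/\theta$.

*The actual probe lowers prices only in $T$.* By (∗) and Lemma 1(a), there is an assignment $M^*$ of $W\setminus I$ within $\hat E$ such that $(M^*,p^*)$ is an equilibrium. We claim that the prices of the actual probe never fall below $p^*$.

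Otherwise, interrupt the first offending application of rule 3 at the last moment at which the current prices $q$ satisfy $q\ge p^*$. Let $M'$ be the current assignment. At this moment no tight arc leaves $Z$, all prices in $Z$ are positive, and
$$Z_0:=\{\alpha\in Z\mid q(\alpha)=p^*(\alpha)\}$$
is not empty. Each $\alpha\in Z_0$ has $p^*(\alpha)>0$, so $\alpha=M^*(X)$ for some $X\in W\setminus I$. With $\alpha':=M'(X)$,
$$\begin{aligned}\hat c(X,\alpha')+q(\alpha')&\le \hat c(X,\alpha)+q(\alpha)=\hat c(X,\alpha)+p^*(\alpha)\\&\le \hat c(X,\alpha')+p^*(\alpha')\le\hat c(X,\alpha')+q(\alpha').\end{aligned}$$
Equality holds throughout. The first equality gives $\alpha'\in Z$, and the last gives $\alpha'\in Z_0$. So these $|Z_0|$ variables occupy all of $Z_0$ in $M'$, and the free value $\alpha_0$ is not in $Z_0$.

The first value $\alpha'$ of $Z_0$ to enter $Z$ thus did so by a tight arc from some $\alpha''\in Z\setminus Z_0$. For the variable $X$ with $M'(X)=\alpha'$, we obtain
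$$\hat c(X,\alpha'')+p^*(\alpha'')<\hat c(X,\alpha'')+q(\alpha'')=\hat c(X,\alpha')+q(\alpha')=\hat c(X,M^*(X))+p^*(M^*(X)).$$
This is impossible because $p^*$ supports $M^*$. The claim follows.

*Only arcs leaving values of $T$ need to be scanned.* Suppose that $\alpha$ still has its initial price. Prices only fall, so the term $\eta$ ensures that $\alpha$ is not a best choice for any $X$ with $M(X)\ne\alpha$. In particular, no such variable has moved to $\alpha$. If $\alpha$ is in $Z$, it is therefore still held by its original variable, or that variable has just been removed. In both cases no tight arc leaves $\alpha$. We may postpone scanning its arcs until rule 3 is next applied, which lowers its price.

Each call of Repair thus handles $O(1+f|T|)$ arcs and values, at a cost of $O(\log m)$ each with a heap. There are at most $f$ calls, and writing the report takes time $O(u)$. □

### 3.4 The Oracle

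**Theorem 1.** *Fix a positive integer $\gamma$. For a constraint with $m$ values and real costs, and a given $f$, a randomized data structure of size $O(fm^2\log m)$ can be built in time $O(fm^4\log m)$. Let $I$ be a set of at most $f$ variables, chosen independently of its random bits. Each of the following tasks takes expected time $O(f^{5/2}(m\log m)^{3/2})$.*

*a) Compute, for each variable outside $I$, a list of $O(f^{3/2}m^{1/2}\log^{3/2}m)$ values such that every feasible $I$-modification has an optimal assignment within these lists.*

*b) Given an $I$-modification, find an optimal assignment or report that none exists.*

*c) Given an $I$-modification and $X\in I$, find the minimum cost subject to $X=\alpha$ for all values $\alpha$. This filters the domain of $X$ completely, for any bound $\beta$.*

*With probability at least $1-m^{-\gamma}$, the answers are correct for all $I$-modifications simultaneously.*

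*Proof.* Store the costs, an optimal assignment $S_0$ of $V$, and prices that support it. For every $Y\in V$, store $t:=\lceil(\gamma+2)\log_2m\rceil+1$ independent samples. This gives the stated size and preprocessing time.

a) The list of $Y$ consists of $S_0(Y)$ and all values reported by its $t$ probes. It has length $O(u\log m)$. By Lemma 7, the expected total time is
$$O\big(m\log m\,(u+f^4mu^{-1}\log m)\big)=O(f^{5/2}(m\log m)^{3/2}).$$

For correctness we use the isolation lemma [13]: if $N$ elements receive independent weights, each uniform on $Q$ consecutive integers, then a fixed non-empty family of subsets has a unique lightest member with probability at least $1-N/Q$. For each $Y$, condition on the numbers $\rho_{Y\alpha}$ and apply the lemma to the assignments of $W_I$ that are $c_Y$-optimal in the first two components. It follows that $M_I$ is unique for all $Y$, except with probability $m^{-\gamma}/2$.

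Given uniqueness, Lemma 6 shows that each of the at most $m^2$ pairs $(Y,\omega)$ is missed with probability at most $2^{-t}$. So none is missed, except with probability $m^{-\gamma}/2$. Lemma 2 now applies to all $I$-modifications at once.

b) Restrict each variable outside $I$ to its list. The stored prices still support $S_0$ on these variables. Insert the modified variables by at most $f$ shortest augmenting paths [1]. Each takes time $O(mu\log m)$ with Fibonacci heaps.

c) Proceed as in (b), but leave out $X$. This gives a supported assignment $S$ with one free value $\alpha_0$. Any assignment of $V-X$ that leaves $\alpha$ free differs from $S$ by a path from $\alpha_0$ to $\alpha$ and by cycles of non-negative length. One run of Dijkstra's algorithm therefore yields the cheapest such assignment within the lists, for all $\alpha$. We add the cost of $(X,\alpha)$. The lists lose nothing, because fixing $X=\alpha$ is again an $I$-modification. □

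**Corollary 1.** *For a simple digraph with $m$ nodes, real arc lengths and no negative cycle, there is a randomized oracle with the size and preprocessing time of Theorem 1. Given at most $f$ failed nodes or arcs and a surviving source $s$, all chosen independently of its random bits, it returns the distances from $s$ to all nodes in expected time $O(f^{5/2}(m\log m)^{3/2})$. The error probability is at most $m^{-\gamma}$.*

*Proof.* Create a variable $X_v$ and a value $\alpha_v$ for each node $v$. Let $X_v$ accept $\alpha_v$ at cost zero, and $\alpha_w$ at the length of $(w,v)$ whenever that arc exists. If $(w,v)$ fails, remove $\alpha_w$ from the domain of $X_v$. If $v$ fails, fix $X_v=\alpha_v$. Finally, let $X_s$ accept every value at cost zero. This modifies at most $f+1$ variables.

An assignment with $X_s=\alpha_v$ corresponds to a surviving path from $s$ to $v$ together with disjoint cycles. The cycles are non-negative, so the minimum cost is the distance from $s$ to $v$. Apply Theorem 1(c). □

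It matters that arbitrary changes are confined to the side of the variables. Given a Boolean matrix $B$ and Boolean vectors $a,b$, consider the following domains:

- $X_0$ accepts the values $\alpha_i$ with $a_i=1$;
- $X_i$ accepts $\alpha_i$ and the values $\alpha'_j$ with $B_{ij}=1$;
- $X'_j$ accepts $\alpha'_j$, and also $\alpha_0$ if $b_j=1$.

This instance is feasible iff $a^{\mathsf T}Bb\ne0$, and $a,b$ affect only one row and one column of the cost matrix. An oracle for such changes with polynomial preprocessing and query time $O(m^{2-\varepsilon})$ would thus refute the online matrix-vector conjecture [11].

## 4 Conclusions

After polynomial preprocessing, a minimum weight all different constraint with real costs can be reoptimized under arbitrary changes to $f$ variables in expected time $O(f^{5/2}(m\log m)^{3/2})$. The answer is correct with high probability for any set of variables chosen independently of the random bits. For constant $f$, the oracle is only a logarithmic factor larger than the cost matrix, and it beats reoptimization by augmenting paths when $d$ grows faster than $(m\log m)^{3/2}$.

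We leave three questions open: 1. Can the query time for constant $f$ be brought close to $m$, the size of the answer? 2. Can the preprocessing be made as fast as one call of the arc-consistency algorithm in [15]? 3. Can the oracle be made deterministic?
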